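\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}\newcommand{\bN}{\mathbb N}
\newcommand{\E}{\mathbb E}\newcommand{\id}{\mathbf 1}
\newcommand{\rR}{\mathrm R}\newcommand{\rM}{\mathrm M}
\newcommand{\LDU}{\mathrm{LD}_{\mathrm U}}
\newcommand{\LDP}{\mathrm{LD}_{\mathrm P}}
\newcommand{\LDC}{\mathrm{LD}_{\mathrm C}}
\newcommand{\LDM}{\mathrm{LD}_{\mathrm M}}

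\title{Learning from a Single Correct Answer -\\
A Trichotomy of Regret under Mistake-Unknown Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with multiple correct answers when the learner is shown one valid label per round and is never told whether its own answer was valid. Pour, Mansouri and Ben-David showed that agnostic regret in this model can be linear for a class of three hypotheses. We determine the rate for every class. Over a finite label space the minimax regret is $0$, $\widetilde\Theta(\sqrt T)$, or $\Theta(T)$. The last two cases are separated by a local condition and by a Littlestone dimension of \emph{pairs} of hypotheses. In the realizable setting with $k$ labels, a dimension of $k$-tuples decides whether the number of mistakes is linear or $\widetilde O(T^{1-1/k})$, and this exponent is optimal. Finally, a scale-sensitive dimension characterizes sublinear regret for arbitrary label spaces and for other benchmarks, including regret against the demonstrator.
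\end{abstract}

\section{Introduction}

A proof, a program or a reply to a prompt can be correct in many ways, and a training example usually shows only one of them. Pour, Mansouri and Ben-David \cite{PMB} model this with hypotheses that map each instance to a set of valid labels, and they compare three kinds of online feedback. The weakest, and the closest to supervised fine-tuning, is \emph{mistake-unknown} feedback: the learner sees one valid label and nothing else.

For their two stronger models, the dimension that governs realizable learning also bounds the agnostic regret. This fails for the mistake-unknown model, where a class whose realizable dimension $\LDU$ equals $1$ can have linear regret. They suggest that agnostic learning may call for new combinatorial objects. This leaves the basic question about the model open: \emph{which classes can be learned from a single correct answer, and at what rate?}

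\paragraph{Our Contributions.} We answer this question with three new parameters. Let $k$ be the number of labels.
\begin{itemize}[leftmargin=*]
\item {\bf Agnostic online learning.} Our main result (Theorem~\ref{thm:main}) places every class over a finite label space in one of three cases.
\begin{itemize}
\item {\bf Zero regret,} if each instance has a label accepted by all hypotheses.
\item {\bf Regret $\widetilde\Theta(\sqrt T)$,} if this fails, but the class is \emph{regular} (a condition on single instances) and its \emph{pair Littlestone dimension} $d$ is finite.
\item {\bf Linear regret,} otherwise.
\end{itemize}
\emph{Thus any sublinear regret bound, however slow, can be improved to $\widetilde O(\sqrt T)$.} Our bound is $\sqrt T\,((d+2)\log kT)^{O(d+1)}$. The power of $\log T$ must grow linearly with $d$ (Theorem~\ref{thm:logs}).

\item {\bf Realizable online learning.} A sublinear number of mistakes is possible exactly when the \emph{conflict dimension} is finite. In that case $\widetilde O(T^{1-1/k})$ mistakes suffice, and the exponent cannot be improved (Theorem~\ref{thm:real}).

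\item {\bf Infinite label spaces and other benchmarks.} The \emph{mixture dimension} characterizes sublinear regret for any label space and any bounded notion of regret that is convex in the prediction (Theorem~\ref{thm:general}).
\end{itemize}

\begin{remark}
In binary classification one dimension $d$ governs both settings, and the regret is $\widetilde\Theta(\sqrt{dT})$ \cite{Lit,BPS}. Here finiteness of $\LDU$ is neither necessary nor sufficient for agnostic learning, and the factor multiplying $\sqrt T$ can be exponential in the pair dimension. Both phenomena occur with two labels (Section~\ref{sec:gentle}).
\end{remark}

\subsection{Related Works}

Joshi et al.\ \cite{JLB} proved a realizable mistake bound of $\log_2|\cH|$ for finite classes, and \cite{PMB} characterized the classes whose mistake bound does not grow with $T$. Shao et al.\ \cite{SFLT} expressed the realizable minimax value through horizon-dependent trees. They noted that learnability depends on the growth of this value, and they also gave an agnostic example with linear regret. Chakraborty and Ma \cite{CM} ask for complexity measures that handle infinite classes with suboptimal demonstrations and several responses. Section~\ref{sec:general} provides one for the online problem.

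The closest work is the PAC theory of Hanneke et al.\ \cite{HMPSW}. They characterize realizable learning from demonstrations through intersections of hypotheses. Theorem~\ref{thm:real} is an online counterpart of their result and of its slow rate. They also characterize agnostic PAC learning for classes that contain two single-valued hypotheses disagreeing everywhere. Our regularity condition extends their local compatibility condition, and like them we collapse all sets of size at least two to one symbol. Our results are for adversarial sequences and need no such pair of hypotheses.

Regular classes behave like families of sleeping experts \cite{FSSW}, or partial concept classes \cite{AHHM}. The standard bounds for sleeping experts depend on the number of experts. That does not help here, because a learnable class may realize all $2^T$ patterns of being awake. Our proofs use the minimax approach to regret \cite{AABR}, Littlestone's dimension-drop argument \cite{Lit}, and the subsampling sketches used for $\ell_0$-sampling \cite{JST}. The problem in Section~\ref{sec:general} is an infinite-dimensional form of Blackwell approachability \cite{Bla}, for which \cite{RST} give bounds in terms of martingale convergence.

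\section{Learning Setup}\label{sec:setup}

Let $\cX$ be any domain. Until Section~\ref{sec:general}, $\cY$ is finite and $k=|\cY|\ge2$. A class $\cH$ is a nonempty set of maps from $\cX$ to \emph{nonempty} subsets of $\cY$. In round $t\in[T]$ the learner receives $x_t$, chooses a distribution $p_t$ on $\cY$, and suffers the expected loss $p_t(\cY\setminus S_t)$, where $S_t$ is a hidden set. It then observes one label $y_t\in S_t$. A learner is a map from $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ to $p_t$.

\begin{definition}[Regret and Mistake Bound, following \cite{PMB}]
The minimax regret is
\[
\rR_T(\cH)=\inf_{\text{learner}}\ \sup_{(x_t,y_t,S_t)_{t\le T}:\ y_t\in S_t}\Big(\sum_{t=1}^Tp_t(\cY\setminus S_t)-\inf_{h\in\cH}\sum_{t=1}^T\id[h(x_t)\ne S_t]\Big).
\]
The mistake bound $\rM_T(\cH)$ is the same quantity restricted to realizable sequences, that is, those for which some $h\in\cH$ has $S_t=h(x_t)$ for all $t$.
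\end{definition}

Clearly $\rM_T\le\rR_T$, and $\rM_T$ is nondecreasing in $T$.

\noindent\textbf{Notations.} We assume $T\ge2$, and $\log$ has base $2$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log T$ that depend on the class.

\subsection{From Hidden Sets to Random Environments}

The learner never sees $S_t$. For each comparator $h$ we may therefore maximize over $S_t$ round by round. Put $A=h(x_t)$. The maximizer is $S_t=A$ if $y_t\in A$, and $S_t=\{y_t\}$ otherwise. Hence
\begin{equation}\label{eq:r}
\rR_T(\cH)=\inf_{\text{learner}}\ \sup_{h,\,(x_t,y_t)_{t\le T}}\ \sum_{t=1}^Tr(p_t,y_t,h(x_t)),\qquad
r(p,y,A)=\begin{cases}p(\cY\setminus A)&y\in A,\\-p(y)&y\notin A.\end{cases}
\end{equation}
In particular $r(p,y,\{a\})=\id[y=a]-p(y)$.

An \emph{environment} is a finitely supported distribution of $(h,x_1,y_1,\dots,x_T,y_T)$ with $h\in\cH$. It is \emph{realizable} if always $y_t\in h(x_t)$. Let $\cF_t$ be generated by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$.

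\begin{lemma}\label{lem:dual}
$\rR_T(\cH)\le\sup\ \E\sum_t\min_p\E_t\,r(p,y_t,h(x_t))$, where the supremum is over environments. The same holds for $\rM_T(\cH)$ with realizable environments.
\end{lemma}
\begin{proof}
Fix finitely many tuples $(h,x_1,y_1,\dots,x_T,y_T)$. On each of them the sum in \eqref{eq:r} is an affine function of finitely many predictions of the learner. By the minimax theorem, some learner meets the stated bound on all these tuples. The learners that meet it on a given tuple form a closed subset of a product of simplices. By compactness, one learner meets it on every tuple.
\end{proof}

\section{Combinatorial Parameters}\label{sec:dims}

A learner that cannot see its mistakes must satisfy several hypotheses at once. Accordingly, each path of our trees is witnessed by several hypotheses. A dimension is $\infty$ if shattered trees have unbounded depth, and $-1$ if one of the classes involved is empty.

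\begin{definition}[Conflict Dimension]
Consider a complete $\cY$-ary tree with an instance at each internal node and a label on each edge. A path is a sequence $(x_t,a_t,y_t)_t$, where $a_t\in\cY$ indexes the edge taken at $x_t$ and $y_t$ is the label on that edge. A tuple $(V_a)_{a\in\cY}$ of subclasses \emph{shatters} the tree if for each root-to-leaf path there are $h_a\in V_a$, $a\in\cY$, such that for all $t$:
\begin{enumerate}[label=(\roman*)]
\item \emph{Consistency:} $y_t\in h_a(x_t)$ for every $a$;
\item \emph{Conflict:} $a_t\notin h_{a_t}(x_t)$.
\end{enumerate}
The largest depth of a shattered tree is $\LDC((V_a)_a)$. We write $\LDC(\cH)$ when every $V_a$ equals $\cH$.
\end{definition}

Let $\bar h(x)=a$ if $h(x)=\{a\}$, and $\bar h(x)=\ast$ if $|h(x)|\ge2$. The \emph{vote} of a pair $(z,z')\in(\cY\cup\{\ast\})^2$ is the label $a$ if $\{z,z'\}\setminus\{\ast\}=\{a\}$. It is the ordered pair $(z,z')$ if $z$ and $z'$ are distinct labels. The pair $(\ast,\ast)$ has no vote.

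\begin{definition}[Pair Littlestone Dimension]
Consider a complete binary tree in which each internal node carries an instance and its two outgoing edges carry distinct votes. A pair $(V,V')$ of subclasses \emph{shatters} the tree if for each root-to-leaf path $(x_t,v_t)_t$ there are $h\in V$ and $h'\in V'$ such that $(\bar h(x_t),\bar h'(x_t))$ has vote $v_t$ for all $t$. The largest depth of a shattered tree is $\LDP(V,V')$, and $\LDP(\cH)=\LDP(\cH,\cH)$.
\end{definition}

\begin{definition}[Regularity]
The class $\cH$ is \emph{regular} if for every $x$ there is a nonempty $C_x\subseteq\cY$ such that each $h(x)$ is either a singleton contained in $C_x$ or a superset of $C_x$.
\end{definition}

Every class with two labels is regular, with $C_x=\cY$.

\section{A Characterization of Sublinear Mistake Bounds}\label{sec:real}

We treat the realizable setting first, since it shows our method in its simplest form.

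\begin{theorem}\label{thm:real}
Let $d=\LDC(\cH)$. If $d=\infty$, then $\rM_T(\cH)\ge T/k^2$ for all $T$. Otherwise
\[
\rM_T(\cH)\le T^{1-1/k}\,\big(k(d+2)\log T\big)^{O(d+1)}.
\]
For every $k$ there is a class with $d\le k+1$ and $\rM_T(\cH)\ge\lfloor T^{1/k}\rfloor^{k-1}/(2k)$.
\end{theorem}

We will repeatedly split a posterior distribution into many parts. The next lemma, proved in Appendix~\ref{app:max}, says that this costs only logarithmic factors, even if each part is charged the largest mass it ever has.

\begin{lemma}\label{lem:max}
There is an absolute constant $C\ge1$ with the following property. Let $\delta\le1/4$ and $\Lambda=\log(1/\delta)$. If $Z^1,\dots,Z^n$ are nonnegative supermartingales for a common filtration and $n\le1/\delta$, then with probability at least $1-\delta$,
\[
\sum_i\max_{t\le T}Z^i_t\le C\Lambda^2\max_{t\le T}\sum_iZ^i_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
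\textbf{Linear lower bound.} Walk down a shattered tree of depth $T$, taking the edge $a_t$ that maximizes $p_t$ and revealing its label. The losses with respect to the $k$ witnesses sum to at least $T/k$, so one of them is at least $T/k^2$.

\textbf{Upper bound.} Put $N=2(T+1)^k$, $\delta=N^{-(d+2)}$, $\Lambda=\log(1/\delta)$ and $\Gamma_j=(2C\Lambda^2)^{k(j+1)}$. For a random variable $\phi\ge0$ let $\|\phi\|=\max_t\E_t\phi$. We prove the following claim by induction on $j$, for all realizable environments of horizon at most $T$.

\emph{Suppose that $\LDC((V_a)_a)\le j$ and that $h\in V_a$ whenever $\phi_a>0$. Then with probability at least $1-N^{j+1}\delta$,}
\[
\sum_tG_t\le\Gamma_j\prod_a\|\phi_a\|,\qquad\text{where }G_t=\prod_{a\in\cY}\E_t\big[\phi_a\id[a\notin h(x_t)]\big].
\]
For $j=-1$ some $\phi_a$ vanishes. Let $j\ge0$. Each $x$ has a label $a(x)$ such that, for every $y$, the dimension drops to at most $j-1$ once we require $y\in h(x)$ in every $V_b$ and $a(x)\notin h(x)$ in $V_{a(x)}$. Otherwise $x$ would be the root of a shattered tree of depth $j+1$.

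Let $\zeta_a$ be the first round $t$ with $a(x_t)=a$ and $a\notin h(x_t)$, or $\infty$ if there is none. Put $\phi_{a,s}=\phi_a\id[\zeta_a=s]$, and expand $G_t$ multilinearly over the tuples $(s_a)_a$. Fix a tuple and let $s=\min_as_a$. For $t<s$ its term vanishes, because the factor of $a(x_t)$ is zero. For $t=s$ the term is at most $\prod_a\|\phi_{a,s_a}\|$. For $t>s$, condition on an atom of $\cF_{s+1}$. Either one of the weights vanishes on this atom, or $s_{a(x_s)}=s$. In the second case the weights are supported on the classes restricted by $(x_s,y_s)$, and the inductive hypothesis applies to the remaining rounds. By Lemma~\ref{lem:max},
\[
\sum_tG_t\le(1+\Gamma_{j-1})\prod_a\sum_s\|\phi_{a,s}\|\le\Gamma_j\prod_a\|\phi_a\|,
\]
except with probability $(T+1)^kN^j\delta+k\delta\le N^{j+1}\delta$. This proves the claim.

Taking $\phi_a=1$ and $j=d$ gives $\E\sum_tG_t\le\Gamma_d+1$. Some label has conditional error probability at most $G_t^{1/k}$. Lemma~\ref{lem:dual} and H\"older's inequality give $\rM_T\le T^{1-1/k}(\Gamma_d+1)^{1/k}$.

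\textbf{Optimality of the exponent.} Let $\cX=\bN^k$ and $\cY=[k]$. A hypothesis chooses a label $a$, an integer $i$, and a subset of the hyperplane $\{x:x_a=i\}$. It equals $\cY\setminus\{a\}$ on this subset and $\cY$ elsewhere.

In a shattered tree, take the edges $1,\dots,k$ first. This fixes the hyperplane of every witness $h_a$, so each later internal node must be the common point of the $k$ hyperplanes. After one such node has revealed a label $y$, the edge indexed by $y$ cannot be realized at another. Hence $d\le k+1$.

Now let $n=\lfloor T^{1/k}\rfloor$. Present each point of $[n]^k$ once and reveal the label that is least likely under $p_t$. For $(a,i)\in[k]\times[n]$, consider the hypothesis that rejects $a$ at the points with $x_a=i$ whose revealed label is not $a$. These $kn$ hypotheses are consistent with the data, and the losses with respect to them sum to $\sum_t(1-p_t(y_t))\ge n^k/2$.
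\end{proof}

\begin{remark}
Predicting the most likely label multiplies the loss by at most $k$. So the last class has $\LDU=\infty$ and a deterministic learner with $o(T)$ mistakes. The formula $\min(\LDU,T)$ for the mistake-unknown bound in \cite{PMB} should therefore be read in the limit $T\to\infty$; compare \cite{SFLT}.
\end{remark}

\section{Agnostic Online Learning under Mistake-Unknown Feedback}\label{sec:agnostic}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\cH$ be any class over $k$ labels, and let $d=\LDP(\cH)$. The following hold for all $T$.
\begin{enumerate}[label=(\roman*)]
\item If $\bigcap_{h\in\cH}h(x)\ne\emptyset$ for every $x$, then $\rR_T(\cH)=0$.
\item If this fails, $\cH$ is regular and $d<\infty$, then
\[
\sqrt{T/8}\le\rR_T(\cH)\le\sqrt T\,\big((d+2)\log(kT)\big)^{O(d+1)}.
\]
\item If $\cH$ is not regular or $d=\infty$, then $\rR_T(\cH)\ge T/(9k^2)$.
\end{enumerate}
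\end{theorem}

\subsection{A Gentle Start: Two Examples with Two Labels}\label{sec:gentle}

The three-hypothesis class of \cite{PMB} has linear regret because it is not regular. Our first example shows the other obstruction, which no finite subclass exhibits.

\begin{example}
Let $\cX=\bN$ and $\cY=\{1,2\}$. Let $\cH$ consist of the constant $\{2\}$ and all $h$ with $1\in h(x)$ for every $x$. In the realizable setting, predict $2$ until the label $1$ appears, and predict $1$ afterwards. This makes at most one mistake, and $\LDU=1$. But pairs whose second member is the constant $\{2\}$ realize every sequence of the votes $2$ and $(1,2)$ on distinct instances. So $\LDP=\infty$ and the regret is linear.
\end{example}

Our second example is agnostically learnable although its mistake bound is unbounded. It also shows that the form of the upper bound in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:logs}
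For every $K\ge1$ there is a class $\cH_K$ with two labels and $\LDP(\cH_K)\le2K+1$ such that
\[
\rR_T(\cH_K)\ge\rM_T(\cH_K)=\Omega_K\big(\sqrt T(\log T)^{(K-1)/2}\big).
\]
Moreover, $\rM_T(\cH_K)\ge2^{K-4}\sqrt T$ for some $T=2^{O(K)}$.
\end{theorem}

The class $\cH_K$ nests $K$ copies of the hyperplane class of Section~\ref{sec:real}, with $k=2$. The proof is in Appendix~\ref{app:logs}.

\subsection{Zero Regret and the Lower Bounds}

\textbf{Part (i).} Predicting a common label makes every term of \eqref{eq:r} nonpositive. Also $\rR_T\ge\rM_T\ge0$.

\textbf{The lower bound in (ii).} Take an $x$ with no common label. By regularity, two distinct singletons $\{a\}$ and $\{b\}$ occur at $x$. Repeat $x$ with independent uniform labels from $\{a,b\}$. Then $\E\sum_tp_t(y_t)\le T/2$. By Khintchine's inequality, the more frequent label appears at least $T/2+\sqrt{T/8}$ times in expectation. Now apply \eqref{eq:r}.

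\textbf{Part (iii) for irregular classes.} Repeat an $x$ for which no set $C_x$ exists, with independent labels drawn from a distribution $q$. For every $p$ and $A$,
\[
\E_{y\sim q}\,r(p,y,A)=\sum_{a\notin A}p(a)\big(q(A)-q(a)\big).
\]
Suppose first that no singleton occurs at $x$. There is no common label, so each $a$ is missing from some value $A_a$ of the class at $x$. For uniform $q$, the expression for $A_a$ is at least $p(a)/k$. Its average over $a$ is at least $1/k^2$.

Suppose next that singletons occur. The set of their labels is not a valid $C_x$, so there are values $\{b\}$ and $A$ with $|A|\ge2$ and $b\notin A$. Let $q$ give mass $2/5$ to $b$ and $3/10$ to each of two labels in $A$. The expression is at least $(1-p(b))/10$ for $\{b\}$ and at least $p(b)/5$ for $A$, so its average is at least $1/20$. In both cases the bound follows by summing over rounds.

\textbf{Part (iii) for regular classes with $d=\infty$.} Identify the vote $a$ with the point mass at $a$, and the vote $(a,b)$ with the distribution giving $2/3$ to $a$ and $1/3$ to $b$. If $(\bar h(x),\bar h'(x))$ has vote $v$ and $y\in C_x$, then
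\[
\tfrac23r(p,y,h(x))+\tfrac13r(p,y,h'(x))\ge w\,\big(v(y)-p(y)\big)
\]
for some $w\in\{\frac13,\frac23,1\}$. This holds because a value of size at least two contains $y$ and so has $r\ge0$.

Distinct votes $v,v'$ satisfy $\sum_y\max(v(y),v'(y))\ge4/3$, and the sum has at most four nonzero terms. So at each node of a shattered tree, for every $p$, some outgoing vote $v$ and some $y$ in its support satisfy $v(y)-p(y)\ge1/12$. This $y$ lies in $C_x$. Follow such edges through a tree of depth $T$. The regret against one of the two witnesses is at least $T/36\ge T/(9k^2)$. \qed

\subsection{The Upper Bound}

For $\mu,\nu\in\mathbb R^{\cY}$, let $\mu(\cY)$ denote the sum of the coordinates of $\mu$, and define
\[
B(\mu,\nu)=\nu(\cY)\mu-\mu(\cY)\nu,\qquad
\Delta(\mu,\nu)=\frac{\|B(\mu,\nu)\|_1^2}{4\mu(\cY)\nu(\cY)}\quad\text{for }\mu,\nu\ge0 .
\]
We set $\Delta=0$ if either vector is zero. The map $B$ is bilinear and $B(\mu,\mu)=0$. We have $\Delta\le\mu(\cY)\nu(\cY)$. In each argument, $\Delta$ is homogeneous of degree one and, by Cauchy--Schwarz, subadditive.

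Fix a finite probability space that carries a random sequence $(x_t,y_t)_{t\le T}$. A \emph{source} is a triple $U=(h,\phi,\tau)$ of random variables: a hypothesis $h$, a weight $\phi\ge0$, and a lifetime $\tau\in\{0,\dots,T\}$. It is \emph{alive} in the rounds $t\le\tau$, and it \emph{lies in} $V$ if $h\in V$ whenever $\phi>0$. Put
\[
m_t(U)=\E_t\big[\phi\,\id[t\le\tau]\big],\qquad\|U\|=\max_tm_t(U),\qquad
\mu^U_{t,a}(y)=\E_t\big[\phi\,\id[t\le\tau,\ \bar h(x_t)=a,\ y_t=y]\big].
\]
Note that $m_t(U)$ is a supermartingale. The \emph{discord} of two sources in round $t$ is
\[
G_t(U,U')=\sum_{a\ne b}\Delta\big(\mu^U_{t,a},\mu^{U'}_{t,b}\big)\le m_t(U)\,m_t(U').
\]
It is large when hypotheses that insist on different labels also forecast $y_t$ differently.

\begin{proposition}\label{prop:key}
There is an absolute constant $C_1\ge1$ with the following property. Let $\ell=\log(kT)$, $N=2^{C_1\ell^3}$, $\delta\le1/N$ and $\Lambda=\log(1/\delta)$. If $U$ lies in $V$, $U'$ lies in $V'$ and $\LDP(V,V')\le j$, then with probability at least $1-N^{j+1}\delta$,
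\[
\sum_tG_t(U,U')\le\Lambda^{16(j+1)}\|U\|\,\|U'\| .
\]
\end{proposition}

The proof is in Appendix~\ref{app:key}. In Section~\ref{sec:real}, a drop in dimension was caused by one hypothesis, so each weight could be split on its own. Now the dimension also drops when exactly one of two hypotheses takes the value $\ast$. This is a joint event, and it can have constant posterior probability in every round without causing any regret. We therefore compare the \emph{laws} of the two patterns of $\ast$'s. We charge a drop in dimension only for the squared increments of their likelihood ratio, and these have a polylogarithmic sum.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix an environment and let $U=(h,1,T)$. Proposition~\ref{prop:key} with $\delta=N^{-(d+2)}$ gives $\E\sum_tG_t(U,U)\le\Lambda^{16(d+1)}+1$, where $\Lambda=C_1(d+2)\ell^3$.

In round $t$ write $\mu_a=\mu^U_{t,a}$, $w_a=\mu_a(\cY)$ and $w=\sum_aw_a$. If $w=0$, any label of $C_{x_t}$ has $r\le0$. Otherwise let $p(a)=w_a/w$. This $p$ is supported on $C_{x_t}$, so values of size at least two have $r\le0$. Therefore
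\[
\E_t\,r(p,y_t,h(x_t))\le\sum_a\mu_a(a)-\sum_{a,b}\mu_b(a)\frac{w_a}w
=\frac1w\sum_{a\ne b}B(\mu_a,\mu_b)(a)
\le\frac1w\sum_{a\ne b}\sqrt{w_aw_b\,\Delta(\mu_a,\mu_b)} .
\]
The last step uses that the coordinates of $B$ sum to zero. By Cauchy--Schwarz, the right side is at most $\sqrt{G_t(U,U)}$. Lemma~\ref{lem:dual} and a second use of Cauchy--Schwarz give $\rR_T\le\sqrt{T(\Lambda^{16(d+1)}+1)}$.
\end{proof}

\section{Infinite Label Spaces and Other Notions of Regret}\label{sec:general}

Regularity is a strong requirement, so weaker benchmarks are also of interest. Let $\cY$ be arbitrary and let $\cP$ be a convex set of predictions. Let $r_h(x,p,y)\in[-1,1]$ be convex in $p\in\cP$. Define $\rR^r_T$ as in \eqref{eq:r}, with summands $r_h(x_t,p_t,y_t)$.

This covers the regret of \cite{PMB} on any label space. For classes of $[0,1]$-valued rewards it covers regret against the demonstrator, $r_h=h(x,y)-\E_{a\sim p}h(x,a)$, as in \cite{JLB}. It also covers the version in which the best of several responses counts \cite{CM}.

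\begin{definition}[Mixture Dimension]
Consider a complete tree in which each internal node carries an instance and has one outgoing edge for every $p\in\cP$, and each edge carries a label. The tree is \emph{$\gamma$-shattered} if for each root-to-leaf path $(x_t,p_t,y_t)_t$ there is a finitely supported distribution $\lambda$ on $\cH$ with $\E_{h\sim\lambda}r_h(x_t,p_t,y_t)>\gamma$ for \emph{every} $t$. The largest depth of such a tree is $\LDM^\gamma$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\gamma\ge0$ and $D=\LDM^\gamma$. If $D\ge T$, then $\rR^r_T\ge\gamma T$. If $D<\infty$, then $\rR_T^r\le\gamma T+5T^{D/(D+1)}$. Hence sublinear regret is achievable if and only if $\LDM^\gamma<\infty$ for all $\gamma>0$.
\end{theorem}

\begin{proof}
For the lower bound, follow the learner through a shattered tree and average over $\lambda$.

For the upper bound, let $n=D+1$. No tree of depth $n$ is shattered. By backward induction, there is an $n$-round strategy such that, on each of its plays, no $\lambda$ makes all $n$ payoffs exceed $\gamma$. Separate the convex set of payoff vectors of mixtures from $(\gamma,\infty)^n$. This gives, for each play, a probability vector $\alpha$ with
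\begin{equation}\label{eq:alpha}
\sum_{i=1}^n\alpha_i\,r_h(x_i,p_i,y_i)\le\gamma\qquad\text{for all }h\in\cH .
\end{equation}
These weights are known only in hindsight. We convert them to uniform weights by running many plays in parallel.

Fix an integer $b\ge2$ and keep $b^D$ stacks, each holding a partial play of the strategy. A stack with $i$ entries, $0\le i<n$, has \emph{demand} $b^{-i}$. In each round, select stacks whose demands sum to exactly $1$. This is possible by adding demands in decreasing order, because they are powers of $1/b$ with total at least $1$. Predict the demand-weighted average of the next predictions of the selected stacks. After seeing the label, push the round onto each selected stack, with a \emph{credit} equal to its demand. By convexity, the regret against $h$ is at most the sum over all entries of initial credit times payoff. The initial credits total $T$.

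When a stack reaches height $n$, take $\alpha$ from \eqref{eq:alpha}. Subtract $c\alpha$ from its credits, where $c$ is as large as possible with all credits nonnegative. Let $i$ be the lowest position whose credit is now zero, and delete the positions $i,\dots,n$.

By \eqref{eq:alpha}, all subtracted credit contributes at most $\gamma T$. A deletion discards credit at most $b^{1-i}/(b-1)$, which is a $1/(b-1)$ fraction of the initial credit of entry $i$. Each entry is deleted at most once, so the discarded credit totals at most $T/(b-1)$. At most $2b^D$ credit remains at the end. Thus $\rR^r_T\le\gamma T+T/(b-1)+2b^D$. Take $b=\lfloor T^{1/(D+1)}\rfloor$. If this is less than $2$, the claimed bound exceeds $T$ and is trivial.
\end{proof}

\section{Conclusion}

We characterized online learnability from a single correct answer in the realizable and agnostic settings. Over a finite label space, we determined the agnostic regret of every class up to powers of $\log T$.

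The learners of Theorems~\ref{thm:real} and~\ref{thm:main} come from the minimax theorem, and explicit versions would be valuable. The worst-case power of $\log T$ is linear in $\LDP$, but we do not know its constant. We also do not know whether sublinear regret against the demonstrator, with binary rewards and finitely many labels, always implies regret $O(T^{1-c})$ for some $c>0$.

\appendix
\section{Missing Proofs from Section~\ref{sec:real}}\label{app:max}

We use Ville's inequality: a nonnegative supermartingale with initial mean $z$ ever reaches $v$ with probability at most $z/v$. We also use the following standard estimate of John--Nirenberg type.

\begin{lemma}\label{lem:tail}
Let $0=A_0\le A_1\le\dots\le A_T$ be adapted to a filtration $(\mathcal G_t)$. Suppose that $A_t-A_{t-1}\le b$ and $\E[A_T-A_t\mid\mathcal G_t]\le b$ for all $t\ge1$. Then $\Pr[A_T>3bm]\le2^{-m}$ for every integer $m\ge0$.
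\end{lemma}
\begin{proof}
Let $m\ge1$. At the first time that $A$ exceeds $3b(m-1)$, it is at most $3b(m-1)+b$. By Markov's inequality, it then grows by more than $2b$ with conditional probability at most $1/2$. Induct on $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $Z=\sum_iZ^i$ and condition on the information at time $1$. We may assume $Z_1>0$. Fix $\theta>0$, let $\zeta$ be the first time with $Z_t>\theta$, and put
\[
A_t=\sum_i\ \max_{u\le t,\ u<\zeta}Z^i_u ,
\]
where an empty maximum is zero. The increments of $A$ are at most $\theta$, and they vanish from time $\zeta$ on. For $t<\zeta$, Ville's inequality bounds the conditional expectation of $A_T-A_t$ by
\[
\sum_i\Big(\frac\theta n+\int_{\theta/n}^\theta\frac{Z^i_t}v\,dv\Big)\le\theta(1+\ln n).
\]
Apply Lemma~\ref{lem:tail} with $m=\lceil2\Lambda+2\rceil$ to each $\theta=2^lZ_1$, $0\le l\le\lceil\Lambda+1\rceil$. With probability at least $1-\delta/2$, all these thresholds satisfy $A_T=O(\Lambda^2\theta)$. With probability at least $1-\delta/2$ we also have $\max_tZ_t\le2Z_1/\delta$. Then one of the thresholds lies between $\max_tZ_t$ and $2\max_tZ_t$, and for it $A_T=\sum_i\max_tZ^i_t$.
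\end{proof}

\section{Missing Proofs from Section~\ref{sec:agnostic}}

\subsection{Proof of Proposition~\ref{prop:key}: Bounding the Total Discord}\label{app:key}

We induct on $j$, for all horizons at most $T$, keeping $\ell,N,\delta$ fixed. For $j=-1$ one of the weights vanishes. Let $j\ge0$, and let $\Gamma=\Lambda^{16j}$ be the factor for dimension $j-1$. We may assume $\Lambda\le T$, since $\sum_tG_t\le T\|U\|\|U'\|$ always holds.

All constants in $O(\cdot)$ below are absolute and independent of $C_1$. Call an event \emph{negligible} if its probability is at most $2^{O(\ell^3)}N^j\delta$. We show that, outside a negligible event,
\begin{equation}\label{eq:goal}
\sum_tG_t(U,U')=O(\Lambda^{15}\Gamma)\,\|U\|\|U'\| .
\end{equation}
Since $\Lambda\ge C_1\ell^3$, this completes the induction when $C_1$ is large. For such $C_1$, Lemma~\ref{lem:max} also applies to the families of $2^{O(\ell^3)}$ supermartingales that arise below. We write $U[g]=(h,g\phi,\tau)$ for $g\ge0$. To \emph{split} $U$ by a random variable means to form $U[\id_A]$ for each of its level sets $A$.

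\paragraph{Signatures.} Let $V_{x,z}=\{h\in V:\bar h(x)=z\}$. Each $x$ has a vote $v(x)$ such that
\begin{equation}\label{eq:drop}
\LDP(V_{x,z},V'_{x,z'})\le j-1\quad\text{whenever $(z,z')$ has a vote other than $v(x)$.}
\end{equation}
Otherwise two distinct votes at $x$ would each admit a shattered tree of depth $j$, and $\LDP(V,V')$ would exceed $j$.

A source lying in $V$ has a \emph{left signature} $\sigma_t\in\{0,1,2\}$. It equals $2$ if $t>\tau$. For $t\le\tau$ it is defined as follows.
\begin{itemize}
\item If $v(x_t)$ is a label $a$, then $\sigma_t=0$ if $\bar h(x_t)\in\{a,\ast\}$, and $\sigma_t=2$ otherwise.
\item If $v(x_t)=(a,b)$, then $\sigma_t=0$ if $\bar h(x_t)=\ast$, $\sigma_t=1$ if $\bar h(x_t)=a$, and $\sigma_t=2$ otherwise.
\end{itemize}
A source lying in $V'$ has a \emph{right signature} $\sigma'_t\in\{0,1,3\}$. It is defined in the same way, with $3$ in place of $2$, and with $b$ in place of $a$ in the second case.

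If two live hypotheses have different left and right signatures at an instance $x$, then they have a vote at $x$ and it differs from $v(x)$. So \eqref{eq:drop} applies to them.

\paragraph{Step 1: separated sources.} Let $W$ and $W'$ be any sources lying in $V$ and $V'$. Call them \emph{separated at} $s\ge1$ if the following holds. Suppose that two outcomes $\omega,\omega'$ have the same $(x_u,y_u)_{u\le s}$, and that $W$ at $\omega$ and $W'$ at $\omega'$ both have positive weight and lifetime greater than $s$. Then $\sigma_u(\omega)\ne\sigma'_u(\omega')$ for some $u\le s$. We claim that in this case, outside a negligible event,
\begin{equation}\label{eq:sep}
\sum_{t\ge s}G_t(W,W')\le\Gamma'\|W\|\|W'\|,\qquad\text{where }1\le\Gamma'=O(\Lambda^8\Gamma).
\end{equation}
Round $s$ contributes at most $\|W\|\|W'\|$. For the later rounds, condition on an atom of $\cF_{s+1}$, and set each weight to zero where its lifetime is at most $s$.

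We locate a difference between the signatures with a random sketch. For each $l=1,\dots,\lceil\log 2T\rceil$, draw $\lceil8\ln T\rceil$ independent sets $J\subseteq[s]$, including each round independently with probability $2^{-l}$. Let $\mathcal J$ be this family of $O(\ell^2)$ sets. The \emph{sketch} of a signature consists of the sums $\sum_{u\in J}\sigma_u$ and $\sum_{u\in J}u\sigma_u$ for $J\in\mathcal J$. There are $2^{O(\ell^3)}$ possible sketches.

If $J$ contains exactly one round at which two signatures differ, then that round is the difference of their second sums divided by the difference of their first sums. So each pair of sketches determines a list of $O(\ell^2)$ candidate rounds in $[s]$. If the signatures differ in $n\ge1$ rounds, some rate $\pi=2^{-l}$ has $1/4<n\pi\le1/2$. A set drawn at this rate contains exactly one difference with probability at least $n\pi(1-n\pi)\ge1/8$. Thus the list misses all the differences with probability at most $1/T$.

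Fix $\mathcal J$ and split $W$ and $W'$ by their sketches. For each pair of sketches, split both parts again by the values $\bar h(x_u)$ of their hypotheses at the candidate rounds. By subadditivity, $G_t(W,W')$ is at most the sum of the discords of the resulting $2^{O(\ell^3)}$ pairs of pieces. Call a pair \emph{good} if its signatures differ at a candidate round.

By \eqref{eq:drop}, a good pair lies in classes of dimension at most $j-1$, so the inductive hypothesis applies to it in the rounds after $s$. Now apply Lemma~\ref{lem:max} to both splits on both sides. Outside a negligible event, the good pairs contribute at most $\Gamma(C\Lambda^2)^4\|W\|\|W'\|$.

In round $t$, the other pairs contribute at most the sum of the products of their masses $m_t$. This sum is the product mass of the pairs of live outcomes, in the current atom of $\cF_t$, for which the list misses. Its mean over $\mathcal J$ is at most $m_t(W)m_t(W')/T$. So at every outcome these pairs contribute at most $2\|W\|\|W'\|$ in total, with probability at least $1/2$ over $\mathcal J$. By Fubini's theorem and Markov's inequality, outside a negligible event the bound for good pairs holds with probability at least $3/4$ over $\mathcal J$. Some $\mathcal J$ then satisfies both bounds. The left side of \eqref{eq:sep} does not depend on $\mathcal J$, so \eqref{eq:sep} follows.

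\paragraph{Step 2: epochs of the likelihood ratio.} Write $U=(h,\phi,\tau)$ and $U'=(h',\phi',\tau')$. Condition on $\cF_1$, set each weight to zero where its lifetime is $0$, and rescale so that $\E\phi=\E\phi'=1$. (If a weight vanishes, there is nothing to prove.) Then $\|U\|,\|U'\|\ge1$.

A \emph{transcript} is a sequence $\xi_t=(x_u,y_u,\sigma_u)_{u\le t}$. Let $P$ be the law of the transcript of $U$ under the measure with density $\phi$. Let $P'$ be the law of the transcript of $U'$, formed with right signatures, under the measure with density $\phi'$. Put
\[
\rho_t=P'(\xi_t)/P(\xi_t)\in[0,\infty],\qquad\rho_0=1 .
\]
Then $\rho_t$ is a supermartingale under $P$, and $1/\rho_t$ is one under $P'$. If $0<\rho_t<\infty$, then all signatures in $\xi_t$ lie in $\{0,1\}$. In particular, the source is then alive in round $t$.

Let $\eta=\delta/T^2$ and $I=\lceil21\log(1/\eta)\rceil=O(\Lambda)$. We divide each transcript into \emph{epochs}. Epoch $0$ starts at $s_0=0$. Epoch $i$ is \emph{final} if $i=I$ or $\rho_{s_i}\notin[\eta,1/\eta]$. If it is not final, epoch $i+1$ starts at the first time $s_{i+1}>s_i$, if there is one, with $\rho_{s_{i+1}}/\rho_{s_i}\notin(1/2,2)$. An epoch includes its starting time and lasts until just before the next epoch starts.

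The \emph{name} of a non-final epoch is $(s_i,\lfloor\log\rho_{s_i}\rfloor)$. The name of a final epoch is $(s_i,-)$ if $\rho_{s_i}<\eta$, and $(s_i,+)$ otherwise. There are $O(T\Lambda)$ names, and $\xi_t$ determines the name of the epoch that contains $t$.

For $z\ge0$ outside $(1/2,2)$ we have $\sqrt z\le0.95(1+z)/2$. Optional stopping therefore gives $\E_P[\sqrt{\rho_{s_i}}\,;\,\text{epoch $i$ exists}]\le0.95^i$. Together with Ville's inequality, this yields
\begin{equation}\label{eq:final}
P[\text{some name $(s,+)$ occurs}]\le\eta+0.95^I/\sqrt\eta\le2\eta,\qquad
P'[\text{some name $(s,-)$ occurs}]\le\eta .
\end{equation}

For a name $e$ with starting time $s_e$, let $U_e=(h,\phi_e,\tau_e)$. Here $\phi_e=\phi\,\id[e\text{ occurs}]$, and $\tau_e$ is the minimum of $\tau$ and the last time of that epoch. Define $U'_e$ in the same way from the transcript of $U'$. By subadditivity,
\begin{equation}\label{eq:split}
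G_t(U,U')\le\sum_{e,e':\ s_e,s_{e'}\le t}G_t(U_e,U'_{e'}).
\end{equation}
Each transcript has at most $I+1$ epochs, so $\sum_em_t(U_e)\le(I+1)m_t(U)$, and likewise for $U'$. By Lemma~\ref{lem:max}, outside a negligible event,
\begin{equation}\label{eq:epochs}
\sum_e\|U_e\|=O(\Lambda^3)\|U\|,\qquad\sum_e\|U'_e\|=O(\Lambda^3)\|U'\| .
\end{equation}

If $e\ne e'$, then $U_e$ and $U'_{e'}$ are separated at $s=\max(s_e,s_{e'})\ge1$, because equal transcripts $\xi_s$ would give the same name at time $s$. By \eqref{eq:sep} and \eqref{eq:epochs}, these terms of \eqref{eq:split} contribute $O(\Lambda^6\Gamma')\|U\|\|U'\|$ over all rounds.

Next consider the terms where $e=e'$ is final. By \eqref{eq:final} and Ville's inequality, outside a negligible event we have $\sum_sm_t(U_{(s,+)})\le2/T^2$ and $\sum_sm_t(U'_{(s,-)})\le1/T^2$ for all $t$. So these terms contribute $O(\|U\|\|U'\|)$.

\paragraph{Step 3: a common non-final epoch.} It remains to treat $e=e'=(s,n)$. Put $W=U_e$, $W'=U'_e$, $\kappa=2^n$ and $\theta_t=\min(\rho_t/\kappa,4)$. Under $P$, the process $\theta_t$ is a supermartingale with values in $[0,4]$. During the epoch, $\rho_t=\kappa\theta_t$ and $\theta_t\ge1/2$. Below, functions of transcripts are evaluated on the transcript of $U$.

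The event that $e$ occurs and $t\le\tau_e$ is a set of transcripts $\xi_{\max(s,t)}$, and it is the same set for $W$ and $W'$. On this set the likelihood ratio is at least $\kappa/2$. Hence $m_t(W')\ge\kappa\,m_t(W)/2$ for all $t$, and
\begin{equation}\label{eq:kappa}
\kappa\|W\|\le2\|W'\| .
\end{equation}

For a random variable $g$, define
\[
\mu_t[g](y)=\E_t\big[g\,\phi_e\,\id[t\le\tau_e,\ \sigma_t=1,\ y_t=y]\big],\qquad w_t=\mu_t[1](\cY)\le\|W\| .
\]
Let $t\ge\max(s,1)$. All live signatures of $W$ and $W'$ lie in $\{0,1\}$. So $G_t(W,W')=0$ if $v(x_t)$ is a label. If $v(x_t)=(a,b)$, only the term $(a,b)$ of the discord can be nonzero. In that case $\mu^W_{t,a}=\mu_t[1]$, and the definition of $\rho_t$ gives $\mu^{W'}_{t,b}=\kappa\mu_t[\theta_t]$. Since $\theta_t\ge1/2$,
\begin{equation}\label{eq:diag}
G_t(W,W')\le\kappa\,\big\|B(\mu_t[\theta_t],\mu_t[1])\big\|_1^2\big/(2w_t^2).
\end{equation}
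Rounds with $w_t=0$ contribute nothing and are omitted.

We now construct a \emph{twin} of $W$ that lies in $V'$. At each outcome with $\phi_e>0$ we have $P'(\xi_{\tau_e})>0$. So we can choose $\tilde h\in V'$ whose right signature along $x_1,\dots,x_{\tau_e}$ equals the left signature of $h$. Let $\widetilde W=(\tilde h,\phi_e,\tau_e)$.

If $A$ is an event determined by $\xi_q$, then $W[\id_A]$ and $\widetilde W[\id_{A^c}]$ are separated at $q$. When $v(x_t)$ is a pair, their discord is $\Delta(\mu_t[\id_A],\mu_t[\id_{A^c}])$. Since $B(\mu_t[\id_A],\mu_t[1])=B(\mu_t[\id_A],\mu_t[\id_{A^c}])$, it follows that
\begin{equation}\label{eq:twin}
\big\|B(\mu_t[\id_A],\mu_t[1])\big\|_1^2\le4w_t^2\,G_t\big(W[\id_A],\widetilde W[\id_{A^c}]\big).
\end{equation}

Next we expand $\theta_t$ in such indicators. For $q\in[T]$, let $q^-$ be $q$ with its lowest nonzero binary digit removed, and let $D_q=\theta_q-\theta_{q^-}$. By telescoping, $\theta_t-\theta_0$ is a sum of at most $\ell$ terms $D_q$ with $q\le t$. Truncating the binary expansion of $|D_q|$ gives
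\[
\Big|D_q-\sum_ic_i\id_{A_{q,i}}\Big|\le\frac1T,\qquad\sum_ic_i^2\id_{A_{q,i}}\le D_q^2 .
\]
Here the $c_i$ are $O(\ell)$ signed powers of two, and each event $A_{q,i}$ is determined by $\xi_q$.

Insert this expansion into \eqref{eq:diag}. The constant $\theta_0$ contributes nothing to $B$. The truncation errors contribute at most $2w_t^2\ell/T$ to its norm. Apply Cauchy--Schwarz to the remaining $O(\ell^2)$ terms, then use \eqref{eq:twin} and \eqref{eq:sep}. Outside a negligible event,
\begin{align*}
\sum_{t\ge s}G_t(W,W')
&\le O(\kappa\ell^2)\Big(\|W\|^2+\sum_{q,i}c_i^2\sum_{t\ge q}G_t\big(W[\id_{A_{q,i}}],\widetilde W[\id_{A^c_{q,i}}]\big)\Big)\\
&\le O(\kappa\ell^2\Gamma')\,\|W\|\Big(\|W\|+\sum_{q,i}c_i^2\,\big\|W[\id_{A_{q,i}}]\big\|\Big)\\
&\le O(\ell^2\Lambda^2\Gamma')\,\|W'\|\,\big(\|W\|+\|W[Q]\|\big),
\qquad\text{where }Q=\sum_qD_q^2 .
\end{align*}
The last line uses \eqref{eq:kappa} and Lemma~\ref{lem:max}.

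Finally we bound $Q$. Let $Z$ be a supermartingale with values in $[0,4]$. The conditional mean increment of $(4-Z)^2$ is at least the conditional mean squared increment of $Z$. So Lemma~\ref{lem:tail} applies, with $b=16$, to the sum of the squared increments of $Z$. The $D_q$ with $q-q^-=2^l$ are among the increments of $\theta$ sampled at multiples of $2^l$, and there are at most $\ell$ values of $l$. Hence $Q=O(\ell\Lambda)$ outside an event $E$ with $P(E)\le\eta$. Also $Q\le16T$ always. By Ville's inequality, $\max_t\E_t[\phi\id_E]\le1/T^2$ with probability at least $1-\delta$. In that case $\|W[Q]\|=O(\ell\Lambda)\|U\|$.

Since $\|W\|\le\|U\|$ and $\ell^3\le\Lambda$, we obtain
\[
\sum_{t\ge s}G_t(U_e,U'_e)=O(\Lambda^4\Gamma')\,\|U\|\,\|U'_e\| .
\]
By \eqref{eq:epochs}, the sum over $e$ is $O(\Lambda^7\Gamma')\|U\|\|U'\|$. Steps 2 and 3 exclude only polynomially many negligible events in $T$, so their union is negligible. This proves \eqref{eq:goal}. \qed

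\subsection{Proof of Theorem~\ref{thm:logs}: The Logarithmic Factors Are Necessary}\label{app:logs}

\textbf{The class.} Let $\cX_0$ be a single point and let $\cX_K=\bN^2\times\cX_{K-1}$. We call $\{(u,v)\}\times\cX_{K-1}$ a \emph{cell}. Both subsets of $\cX_0$ are \emph{$1$-sets} and \emph{$2$-sets}. A $1$-set of $\cX_K$ lies in one row of cells and meets each cell in a $1$-set of $\cX_{K-1}$. A $2$-set lies in one column and meets each cell in a $2$-set. Both families are closed under taking subsets. For each $c\in\{1,2\}$ and each $c$-set, $\cH_K$ contains the hypothesis that equals $\{c\}$ on this set and $\{1,2\}$ elsewhere.

\textbf{The dimension.} We have $\LDP(\cH_0)\le1$, since there is only one instance. In a tree shattered by $\cH_K$, follow an edge whose vote involves the label $1$, and then an edge whose vote involves the label $2$. Such edges exist at every node, because its two votes are distinct. Every pair of witnesses now consists of a $1$-set in a known row and a $2$-set in a known column. Outside the cell where these meet, an instance admits at most one vote. So the remaining subtree lies in that cell, and it is shattered by $\cH_{K-1}$. Hence $\LDP(\cH_K)\le2K+1$.

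\textbf{The environment.} For $L\ge0$ we define a process $\mathsf E(K,L)$. It generates a sequence of $t_K(L)$ distinct instances, a $1$-set $E_1$ and a $2$-set $E_2$. It has the following property: given the instances so far, the current one lies in $E_c$ with probability $2^{-L}$, for each $c$.

The process $\mathsf E(0,0)$ presents the single point and puts it in both sets. For $L>0$, the process $\mathsf E(0,L)$ is empty. For $K\ge1$, draw $i$ uniformly from $[2^L]$ and run the stages $l=L,\dots,1$. In stage $l$, let $J'$ and $J''$ be the two halves of the dyadic interval of length $2^l$ that contains $i$. In each cell $(u,v)\in J'\times J''$, in a fixed order, run an independent copy of $\mathsf E(K-1,L-l)$. No cell is used twice. Let $E_1$ be the union of the $1$-sets of the copies in row $i$, and let $E_2$ be the union of the $2$-sets of the copies in column $i$.

During stage $l$, the index $i$ is conditionally uniform on $J'\cup J''$. So the property holds by induction, with probability $2^{-l}\cdot2^{-(L-l)}$. For $L\ge K\ge1$, counting the compositions of $L$ into $K$ parts gives
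\[
t_K(L)=\sum_{l=1}^L4^{l-1}t_{K-1}(L-l)=4^{L-K}\binom{L-1}{K-1}.
\]

Draw $c$ and all the labels $y_t$ independently and uniformly from $\{1,2\}$. Let the target equal $\{c\}$ at the instances $x_t\in E_c$ with $y_t=c$, and $\{1,2\}$ elsewhere. The sequence is realizable, and every learner errs with probability $2^{-L}/4$ in each round. For $T=t_K(L)$ this gives
\[
\rM_T(\cH_K)\ge2^{-L-2}\,T=2^{-K-2}\binom{L-1}{K-1}^{1/2}\sqrt T .
\]
For fixed $K$ we have $L=\Theta_K(\log T)$ and $t_K(L+1)=O_K(t_K(L))$. The first claim now follows from the monotonicity of $\rM_T$. For the second, take $L=16K$ and use $\binom{16K-1}{K-1}\ge16^{K-1}$. \qed

\end{document}
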